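# How Much Bias Can Borrowing from Past Experiments Tolerate? Sharp Thresholds in the Bias Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borrowing from past experiments can lower the mean squared error (MSE) of a treatment-effect estimate, but not at every value of their unknown biases. We determine how fast the tolerated average bias can grow with the bias dispersion $\Delta$, the noncentrality of Cochran's heterogeneity statistic. We assume Gaussian data and a fixed number $M\ge2$ of past experiments. With known variances, one estimator can beat the target-only estimate at every average bias up to a constant times $e^{c\Delta}$ if and only if
$$c\le c^*:=\max_{0\le\alpha\le\pi/4}\ \alpha\tan\alpha\,\cos2\alpha=0.1530\ldots.$$
For $0<c<c^*$ we also find the best exponential rate of the MSE reduction, which must decay with $\Delta$. For translation-equivariant estimators that never give the archive mean a negative weight, the sharp constant is $1/8$. If the target variance is known but the auxiliary variances are known only to be bounded above, exponential growth is impossible. With at least three observations per past experiment, a nondecreasing threshold $f\ge1$ is then attainable exactly when $\int_1^\infty \Delta^{-2}\log f(\Delta)\,d\Delta<\infty$.

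## 1. Introduction

A firm that has run many A/B tests would like to use them when it analyzes the next one. The old tests measured other interventions, so their estimates are biased for the new effect. Zhang, Ham, and Jasin (2026), hereafter ZHJ, organize this problem around two features of the archive: its average bias and its bias dispersion. They show that an oracle who knows the biases and variances always lowers the MSE. They also propose three feasible estimators. In the large-archive limit, each of these has a bounded bias threshold, whatever the dispersion.

No feasible estimator improves everywhere, because the sample mean is admissible for a normal mean. This leaves open how large the region of improvement can be.

Any fixed bound on the average bias can be handled by borrowing very little. The substantive question is how fast the bound may grow with the dispersion. A growing bound expresses the premise that past experiments which nearly agree do not share a very large bias. The faster it grows, the weaker the premise.

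If the dispersion were known, every growth rate would be feasible. In practice a heterogeneous archive occasionally looks homogeneous, and the estimator then borrows at the wrong time. We determine the limit that this imposes.

### 1.1. Literature Review and Contributions

The closest work besides ZHJ is Oberst et al. (2023). They define the *bias threshold* of an estimator as the largest bias up to which it beats the unbiased estimate, and they compare thresholds when there is one biased source. Hodges and Lehmann (1952), Bickel (1984), and Armstrong, Kline, and Sun (2024) study optimal tradeoffs between the gain at small bias and the loss at large bias.

For several sources, Chakraborty and Maity (2026) bound the worst-case ratio of the risk to an oracle rate. Zou and Ding (2026) use Cochran's statistic to check bias bounds in meta-analysis. In the theory of restricted parameter spaces, Hartigan (2004) improves on a normal observation vector over convex sets. Our regions are nonconvex and our target is scalar. To our knowledge, earlier work does not determine how a bias threshold can depend on dispersion.

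We make three contributions in the Gaussian model.

1. With known variances, we find the exact exponential growth rate of the threshold, including the endpoint. The lower bound covers all estimators. Below the endpoint we also find the best exponent of the gain.
2. We show that restricting to nonnegative equivariant weights lowers the constant to $1/8$.
3. With unknown auxiliary variances that are bounded above, we give a necessary and sufficient integral test.

The proofs use several existing ideas. Lemma 1 is the information-inequality method of Hodges and Lehmann (1951) and Karlin (1958). Our change-of-measure steps follow Brown and Low (1996), and our risk calculations use the identity of Stein (1981). The contour construction is a Carleman–Goluzin–Krylov formula (see Aizenberg 1993). Polyanskiy, Suresh, and Wu (2017) use complex analysis to obtain matching statistical bounds in a different problem.

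Section 2 sets up the model. Sections 3–5 present the three contributions, Section 6 compares them, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem Formulation and Benchmarks

### 2.1. Sampling Model

**Assumption 1 (Gaussian summaries).** Fix $M\ge2$. We observe independent $\bar A\sim N(\theta,V_A)$ and $\bar B_i\sim N(\theta+\epsilon_i,V_{B,i})$, $i=1,\dots,M$. The variances are known and positive. The target $\theta$ and the biases $\epsilon_i$ are fixed and unknown.

Throughout, we choose units so that $V_A=1$. With $P=\sum_i1/V_{B,i}$, the average bias and the dispersion are
$$\bar\epsilon=\frac1P\sum_i\frac{\epsilon_i}{V_{B,i}},\qquad \Delta=\sum_i\frac{(\epsilon_i-\bar\epsilon)^2}{V_{B,i}}.$$
When all $V_{B,i}$ equal $V_B$, these are the finite-archive versions of $e$ and $M\delta/V_B$ in the notation of ZHJ. Put
$$\tilde B=\frac1P\sum_i\frac{\bar B_i}{V_{B,i}},\qquad X=\bar A-\tilde B,\qquad \hat\Delta=\sum_i\frac{(\bar B_i-\tilde B)^2}{V_{B,i}}.$$

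Then $X\sim N(-\bar\epsilon,1+1/P)$. Let $d=M-1$. An orthogonal transformation takes $(\bar B_i/\sqrt{V_{B,i}})_i$ to $(\sqrt P\tilde B,Y)$. Here $Y\sim N_d(\mu,I)$ is independent of $(\bar A,\tilde B)$, with $|\mu|^2=\Delta$ and $|Y|^2=\hat\Delta$. The parameters $\theta,\bar\epsilon,\mu$ vary freely.

Write an estimator as $\hat\theta=\bar A-g$. It is translation equivariant when $g$ is a function of $(X,Y)$. Its *gain* is
$$\mathcal G(g)=1-\mathrm{MSE}(\hat\theta)=\mathbb E\big[2(\bar A-\theta)g-g^2\big],\tag{1}$$
which is concave in $g$.

**Definition 1.** An estimator is *$f$-safe* if $\mathcal G\ge0$ at every parameter with $|\bar\epsilon|\le f(\Delta)$. It is *strictly $f$-safe* if $\mathcal G>0$ at every such parameter.

We identify estimators that agree almost surely. By sufficiency, our lower bounds also cover estimators computed from the underlying Gaussian samples, including those that split the samples.

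### 2.2. Benchmarks

Suppose first that $\Delta$ is known. The estimator $\bar A-wX$ with $w=\{1+1/P+f(\Delta)^2\}^{-1}$ has gain at least $w$ whenever $|\bar\epsilon|\le f(\Delta)$. Every $f$ is therefore attainable.

Now consider the $M\to\infty$ limits in ZHJ. In their notation, the general plug-in estimator has limiting MSE
$$\frac{\tilde v_B'^{\,2}e^2+\delta^2V_{A,\mathrm{pi}}}{(\delta+\tilde v_B')^2},\qquad V_{A,\mathrm{pi}}>V_A,$$
so it improves only on a bounded set of $(e,\delta)$. The limiting MSEs of the pooled and hypothesis-testing estimators do not depend on $\delta$. By admissibility of the sample mean, each exceeds $V_A$ at some $e$.

## 3. The Sharp Threshold with Known Variances

Let $C(\alpha)=\alpha\tan\alpha\cos2\alpha$. Its logarithmic derivative, $1/\alpha+2/\sin2\alpha-2\tan2\alpha$, is strictly decreasing on $(0,\pi/4)$. Hence $C$ increases to a unique maximum $c^*$, at $\alpha^*\approx0.555$, and then decreases.

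### 3.1. Construction of the Estimator

The noncentral chi-squared law gives
$$\mathbb E\,e^{-a\hat\Delta}=(1+2a)^{-d/2}e^{-a\Delta/(1+2a)},\qquad \operatorname{Re}a>-\tfrac12.\tag{2}$$
Therefore, for complex $z$ with $\operatorname{Re}z<1/2$, the statistic
$$\Psi_z=(1-2z)^{-d/2}\exp\{-z\hat\Delta/(1-2z)\}$$
is unbiased for $e^{-z\Delta}$. We combine these statistics into a weight that has nearly the same mean as one of them at large $\Delta$, but a much smaller second moment.

Fix $\alpha\in(0,\pi/4)$ and $p\in(0,1/2]$. Put
$$s=\sin^2\alpha,\qquad \omega=\tfrac12\tan\alpha\cos2\alpha,\qquad \lambda=s-\omega\tan\frac{2\alpha p}{1+2p},\qquad k=\frac{s-\lambda}{p}.$$
Then $0<\lambda\le s$, $\lambda=s+O(p)$, and $k=C(\alpha)+O(p)$.

Let $\mathcal A$ be the circular arc from $s+i\omega$ through $\frac12\tan^2\alpha$ to $s-i\omega$. For $\ell\in\mathbb R$, define
$$H_\ell=\frac1{2\pi i}\int_{\mathcal A}e^{\ell\psi(z)}\,\Psi_z\,\frac{dz}{z-\lambda},\qquad \psi(z)=p+\frac{1+2p}{2\alpha}\arctan\frac{z-s}{\omega},\tag{3}$$
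with the principal branch of arctan. By conjugation symmetry, $H_\ell$ is real.

Write $\langle x\rangle=\sqrt{1+x^2}$. For $\gamma\in(0,1]$ and $L,N\ge1$, our estimator is
$$\hat\theta=\bar A+w\,(\tilde B-\bar A),\qquad w=\frac{\gamma}{NL}\langle X\rangle^{\gamma-1}H_{\ell(X)},\qquad \ell(x)=\log\frac{\langle x\rangle^{1+\gamma}}{L}.\tag{4}$$

**Proposition 1.** *Under Assumption 1, we can choose $N=O(1/p)$, locally uniformly in $\alpha$, so that the following holds for all $\gamma$ and $L$. The estimator (4) has $\mathbb Eg^2\le1$ and*
$$\mathcal G\ \ge\ \frac{\gamma}{NL}\,e^{-\lambda\Delta}\langle\bar\epsilon\rangle^{\gamma-1}\left[\kappa\gamma-\frac N\kappa\left(\frac{\langle\bar\epsilon\rangle^{1+\gamma}e^{-k\Delta}}{L}\right)^{p}\right],\tag{5}$$
*where $\kappa>0$ depends only on $P$.*

### 3.2. Optimality of the Construction

**Theorem 1 (Sharp threshold).** *Under Assumption 1, let $f(\Delta)=Ke^{c\Delta}$ with $K,c>0$.*

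*(a) If $c\le c^*$, some translation-equivariant estimator is strictly $f$-safe.*

*(b) If $c>c^*$, the only $f$-safe estimator is $\bar A$.*

The constant does not depend on $K$, $M$, or the variances.

The rest of the curve $C$ describes the price of a given threshold. Let $\Gamma(\Delta)$ be the infimum of the gain over parameters with dispersion $\Delta$ and $|\bar\epsilon|\le1$.

**Theorem 2 (Best exponent of the gain).** *Under Assumption 1, let $f(\Delta)=Ke^{c\Delta}$ with $K>0$ and $0<c<c^*$. Let $\alpha_c$ be the smaller solution of $C(\alpha)=c$.*

*(a) For every $s'>\sin^2\alpha_c$, there are an estimator and $\kappa'>0$ such that $\mathcal G\ge\kappa' e^{-s'\Delta}/\langle\bar\epsilon\rangle$ whenever $|\bar\epsilon|\le f(\Delta)$.*

*(b) Every $f$-safe estimator has $\Gamma(\Delta)\le\exp\{-(\sin^2\alpha_c-o(1))\Delta\}$ as $\Delta\to\infty$.*

Protection at large dispersion need not sacrifice the gains on favorable archives.

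**Corollary 1.** *Under Assumption 1, let $\hat\theta_0$ be translation equivariant with finite MSE. Fix a bounded set of bias vectors, $\varepsilon>0$, $K>0$, and $0<c<c^*$. There are $\Delta_0$ and an estimator with both of the following properties:*

- *its MSE is at most $\mathrm{MSE}(\hat\theta_0)+\varepsilon$ on the bounded set;*
- *its gain is positive whenever $\Delta\ge\Delta_0$ and $|\bar\epsilon|\le Ke^{c\Delta}$.*

## 4. Shrinkage with Nonnegative Weights

Every translation-equivariant estimator can be written as $\bar A+w(X,Y)(\tilde B-\bar A)$. A natural restriction is $w\ge0$. For this class we replace (3) by
$$H_\ell=\frac{\Psi_s}{1+e^\ell\Psi_s},\qquad \lambda=s,\qquad k=\frac{s(1-2s)}{1+2ps}.\tag{6}$$
Appendix A shows that Proposition 1 holds for this choice too, with $0\le w\le1$.

**Theorem 3 (Nonnegative weights).** *Under Assumption 1, let $f(\Delta)=Ke^{c\Delta}$ with $K,c>0$.*

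*(a) If $c\le1/8$, some equivariant estimator with $0\le w\le1$ is strictly $f$-safe.*

*(b) If $c>1/8$, the only $f$-safe equivariant estimator with $w\ge0$ is $\bar A$.*

For $1/8<c\le c^*$, a strictly safe equivariant estimator must therefore sometimes move away from the archive mean.

## 5. Shrinkage with Estimated Variances

The practical estimators of ZHJ estimate the variances, and no lower bound on the variances is assumed known. This changes the order of the threshold.

**Assumption 2 (Unknown auxiliary variances).** Fix $M\ge2$ and sample sizes $N_{B,i}\ge3$. We observe independent $\bar A\sim N(\theta,1)$ and $B_{i,j}\sim N(\theta+\epsilon_i,\sigma_{B,i}^2)$, $j\le N_{B,i}$. The $\sigma_{B,i}$ are unknown and lie in $(0,\bar\sigma]$, where $\bar\sigma$ is known.

We define $\bar\epsilon$ and $\Delta$ using $V_{B,i}=\sigma_{B,i}^2/N_{B,i}$. Safety is now required at all values of the variances.

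### 5.1. Construction of a Heterogeneity Gate

Hold out one observation from each past experiment, and let $B^\circ$ be their average. The other $n_i=N_{B,i}-1$ observations form a pilot sample with mean $\bar B_{i,\mathrm{pi}}$ and sample variance $S_i^2$. Define
$$\hat\Delta_{\mathrm{pi}}=\min_m\sum_i\frac{n_i(\bar B_{i,\mathrm{pi}}-m)^2}{S_i^2},\qquad D=\bar A-B^\circ,$$
and
$$\hat\theta=\bar A+\frac{\mathbf 1\{\hat\Delta_{\mathrm{pi}}\le e^{u(|D|)}\}}{L^2+D^2}\,(B^\circ-\bar A).\tag{7}$$
Appendix D specifies $L\ge1$ and a nondecreasing function $u:[0,\infty)\to[0,1]$. The gate tests whether the past experiments agree with each other. It loosens slowly as the discrepancy $|D|$ grows.

### 5.2. An Integral Test

**Theorem 4.** *Under Assumption 2, let $f:[0,\infty)\to[1,\infty)$ be nondecreasing. If*
$$\int_1^\infty\frac{\log f(\Delta)}{\Delta^2}\,d\Delta<\infty,\tag{8}$$
*then some estimator of the form (7) is strictly $f$-safe. Otherwise the only $f$-safe estimator is $\bar A$.*

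For example, growth like $\exp(\Delta/\log^2\Delta)$ is attainable. Growth like $\exp(\Delta/\log\Delta)$ is not, however large the fixed auxiliary sample sizes are.

## 6. Comparison of Thresholds with Managerial Insights

| Setting | Attainable threshold $f(\Delta)$ |
|---|---|
| Known variances and known dispersion | Any $f$ |
| Known variances, all estimators | $Ke^{c\Delta}$ if and only if $c\le0.1530\ldots$ |
| Known variances, equivariant weights $w\ge0$ | $Ke^{c\Delta}$ if and only if $c\le1/8$ |
| Unknown auxiliary variances (Assumption 2) | Nondecreasing $f\ge1$ if and only if (8) holds |
| The three estimators of ZHJ, in their $M\to\infty$ limits | Bounded |

*Table 1. Growth of the bias threshold.*

A very weak link between average bias and heterogeneity is enough to guarantee some improvement, even with two past experiments. Adding experiments does not change the attainable growth rate. Knowing their variances does.

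Theorem 2 also shows that exponential tolerance forces exponentially small guaranteed gains on heterogeneous archives. The constructions thus mark the limit of what can be guaranteed. A manager who wants a substantial guaranteed reduction on such an archive needs stronger information about the biases.

## 7. Concluding Remark

In the Gaussian model, the region where borrowing helps can be far larger than the limiting regions of ZHJ's estimators, and we have identified its maximal growth. The number of experiments is fixed throughout. We do not optimize constants as $M$ grows, and we do not treat non-Gaussian errors or variances with a known positive lower bound.

## Appendix A. Proof of Proposition 1

Let $m(\ell)=\mathbb EH_\ell$. For both (3) and (6), we first show that for all $\ell\in\mathbb R$ and $\Delta\ge0$,
$$|e^{\lambda\Delta}m(\ell)-1|+e^{\lambda\Delta}|m'(\ell)|\le Ne^{p(\ell-k\Delta)},\qquad e^{\lambda\Delta}\,\mathbb EH_\ell^2\le Ne^{-\ell}.\tag{9}$$
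Implied constants may depend on $M$. They are locally uniform in $\alpha$ and do not depend on $p$, $\ell$, or $\Delta$.

**The family (3).** Let $z_0=\frac12\tan^2\alpha$. We have $s-z_0=\omega\tan\alpha$ and $\frac12-s=\omega\cot\alpha$. Hence $\mathcal A$ lies on the circle with diameter $[z_0,\frac12]$.

The map $z\mapsto2z/(1-2z)$ sends this circle to the vertical line with real part $s/(1-2s)$. By (2),
$$\mathbb E|\Psi_z|^2=|1-2z|^{-d}(1-2s)^{d/2}e^{-s\Delta}=O(e^{-s\Delta}),\qquad z\in\mathcal A.$$

The real part of arctan is constant on circular arcs joining $\pm i$. Thus $\operatorname{Re}\psi=-\frac12$ on $\mathcal A$, and $\operatorname{Re}\psi=p$ on the chord $\mathcal C$ from $s-i\omega$ to $s+i\omega$. The point $\lambda$ lies in the lens between $\mathcal A$ and $\mathcal C$, and $\psi(\lambda)=0$. Its distance from $\mathcal A$ is bounded below, because $2\alpha p/(1+2p)\le\alpha/2$.

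Minkowski's inequality now gives $\mathbb EH_\ell^2=O(e^{-\ell-s\Delta})$. Since $\lambda\le s$, the second bound in (9) follows.

The function $e^{\ell\psi(z)-z\Delta}$ is bounded and analytic in the lens. It is continuous up to the boundary except at the two corners. Cauchy's formula gives
$$m(\ell)=e^{-\lambda\Delta}-\frac1{2\pi i}\int_{\mathcal C}e^{\ell\psi(z)-z\Delta}\frac{dz}{z-\lambda}.$$
On $\mathcal C$, the exponential has modulus $e^{p\ell-s\Delta}=e^{-\lambda\Delta}e^{p(\ell-k\Delta)}$, and $|z-\lambda|^{-1}=O(1/p)$. Differentiating in $\ell$ adds a factor $\psi$, whose logarithmic singularities are integrable. This proves the first bound, with $N=O(1/p)$.

**The family (6).** We have $0\le H_\ell\le\min(\Psi_s,e^{-\ell})$. Hence $H_\ell^2\le e^{-\ell}\Psi_s$, which gives the second bound.

Since $x/(1+x)\le x^p$ for $x\ge0$, both $\Psi_s-H_\ell$ and $|\partial_\ell H_\ell|$ lie between $0$ and $e^{p\ell}\Psi_s^{1+p}$. By (2), $\mathbb E\Psi_s^{1+p}=O(e^{-(s+pk)\Delta})$. This gives the first bound. Taking $N\ge(1-2s)^{-d/2}$ also ensures $w\le1$.

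**From (9) to (5).** Let $\eta=\gamma/(NL)$ and $a(x)=x\langle x\rangle^{\gamma-1}$, so that $g=\eta\,a(X)H_{\ell(X)}$. Differentiation gives
$$\gamma\langle x\rangle^{\gamma-1}\le a'(x)\le\langle x\rangle^{\gamma-1},\qquad |a(x)\ell'(x)|\le2\langle x\rangle^{\gamma-1}.$$
By (9),
$$e^{\lambda\Delta}\frac{d}{dx}\big[a(x)m(\ell(x))\big]\ge\langle x\rangle^{\gamma-1}\big[\gamma-2Ne^{p(\ell(x)-k\Delta)}\big]$$
and
$$e^{\lambda\Delta}\,\mathbb E[g^2\mid X=x]\le\eta\gamma\langle x\rangle^{\gamma-1}.$$
The latter bound shows that $\mathbb Eg^2\le1$.

Stein's identity states that $\mathbb E[(\bar A-\theta)\varphi(X)]=\mathbb E\varphi'(X)$ for absolutely continuous $\varphi$ whose derivative has polynomial growth. Apply it in (1), using the independence of $\hat\Delta$ and $(\bar A,X)$. This gives
$$\mathcal G\ge\eta e^{-\lambda\Delta}\,\mathbb E\Big\{\langle X\rangle^{\gamma-1}\Big[\gamma-4N\big(\langle X\rangle^{1+\gamma}e^{-k\Delta}/L\big)^p\Big]\Big\}.$$

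Finally, $\langle x+y\rangle\le\sqrt2\langle x\rangle\langle y\rangle$. So there is $\kappa>0$, depending only on $P$, such that
$$\kappa\le\frac{\mathbb E\langle X\rangle^j}{\langle\bar\epsilon\rangle^j}\le\frac1{4\kappa}\qquad\text{for all }j\in[-1,1].$$
Both exponents of $\langle X\rangle$ above lie in this range, and (5) follows. ∎

## Appendix B. Proofs of Theorems 1(a), 2(a), and 3(a), and of Corollary 1

**Theorem 2(a).** Choose $\alpha\in(\alpha_c,\alpha^*)$ with $\sin^2\alpha\le s'$. Then $C(\alpha)>c$, so we may choose $p$ and $\gamma$ with $(1+\gamma)c\le k$.

On the region, $\langle\bar\epsilon\rangle\le(1+K)e^{c\Delta}$. For large $L$, the bracket in (5) is therefore at least $\kappa\gamma/2$ throughout the region. Since $\lambda\le s'$, the claim follows. ∎

**Theorem 1(a).** It suffices to treat $c=c^*$. We do so by mixing estimators.

Let $s^*=\sin^2\alpha^*$. For small $\zeta>0$, let $g_\zeta$ be given by (3)–(4) with
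$$s=s^*+\zeta,\qquad p=\gamma=\zeta^2,\qquad \log L=\zeta^{-3}.$$
Then $N=O(\zeta^{-2})$ and $s^*+\zeta-O(\zeta^2)\le\lambda\le s^*+\zeta$. Because $\alpha^*$ is an interior maximizer, $k=c^*+O(\zeta^2)$.

On the region $|\bar\epsilon|\le Ke^{c^*\Delta}$, the $p$th power in (5) is at most
$$\exp\{O(\zeta^2)+O(\zeta^4)\Delta-1/\zeta\}.$$
Put $\mathcal J_\zeta=\langle\bar\epsilon\rangle e^{s^*\Delta}\mathcal G(g_\zeta)$. For all sufficiently small $\zeta$, (5) gives, on the region,
$$\mathcal J_\zeta\ge e^{-2\zeta^{-3}-\zeta\Delta}\quad\text{if }\Delta\le\zeta^{-9/2},\qquad\qquad \mathcal J_\zeta\ge-e^{-3\zeta\Delta/4}\quad\text{for all }\Delta.\tag{10}$$
For the first bound, the bracket in (5) is at least $\kappa\zeta^2/2$. For the second, drop the positive term and use $\langle\bar\epsilon\rangle^\gamma\le e^{O(\zeta^2)(1+\Delta)}$.

Take $\zeta_j=2^{-j}\zeta_0$ with $\zeta_0$ small, and let $g=\sum_{j\ge1}2^{-j}g_{\zeta_j}$. The series converges almost surely and in $L^2$, because $\mathbb Eg_\zeta^2\le1$. By concavity, $\mathcal G(g)\ge\sum_j2^{-j}\mathcal G(g_{\zeta_j})$.

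Given $\Delta$, let $j\ge1$ be the least index with $\Delta\le\zeta_j^{-9/2}$. All terms with index at least $j$ are positive. If $j=1$, we are done. Otherwise, (10) and $2^{-j}\ge\zeta_j$ give
$$\sum_i2^{-i}\mathcal J_{\zeta_i}\ge\zeta_j\,e^{-2\zeta_j^{-3}-\zeta_j\Delta}-e^{-3\zeta_j\Delta/2}.$$
Minimality of $j$ gives $\Delta>(2\zeta_j)^{-9/2}$. Hence, when $\zeta_0$ is small,
$$\tfrac12\zeta_j\Delta>2^{-11/2}\zeta_j^{-7/2}>2\zeta_j^{-3}+\log(1/\zeta_j).$$
The sum is therefore positive. ∎

**Theorem 3(a).** Repeat the preceding proof with the family (6), with $s^*=1/4$, and with $1/8=\max_s s(1-2s)$ in place of $c^*$. The estimates of $N$, $\lambda$, and $k$ still hold. A mixture of weights in $[0,1]$ lies in $[0,1]$. ∎

**Corollary 1.** Write $\hat\theta_0=\bar A-g_0(X,Y)$, and let $g_n=g_0\mathbf 1\{|X|+|Y|+|g_0|\le n\}$. The functions $\mathbb E(g_n-g_0)^2$ are continuous in the bias vector and decrease to zero. By Dini's theorem, they converge uniformly on bounded sets.

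Take $g$ from the proof of Theorem 2(a), with $s'<1/2$. For large $n$ and small $\rho>0$, the correction $(1-\rho)g_n+\rho g$ has the first property.

For $\Delta\ge n^2$, the bounded support of $g_n$ and Gaussian tail bounds give
$$\mathcal G(g_n)\ge-C_n\langle\bar\epsilon\rangle^{-1}e^{-(\sqrt\Delta-n)^2/2}$$
for some constant $C_n$. For large $\Delta$, this loss is smaller than $\rho\kappa'e^{-s'\Delta}/\langle\bar\epsilon\rangle$. Concavity gives the second property. ∎

## Appendix C. Proofs of Theorems 1(b), 2(b), and 3(b)

**Lemma 1.** *Let $\theta=t$ vary while the law of the auxiliary data stays fixed. Suppose that the gain $\mathcal G_t$ is nonnegative for $|t|\le T$. Put*
$$b(t)=\mathbb E_tg-\mathbb E_{-t}g,\qquad q(t)=\mathbb E_tg^2+\mathbb E_{-t}g^2.$$
*Then $b(0)=0$, and for $0\le t<T$,*
$$\mathcal G_t+\mathcal G_{-t}=2b'(t)-q(t)\ge0,\qquad 0\le b(t)\le\frac4{T-t}.$$

*Proof.* Nonnegative gain implies $\mathbb E_tg^2\le4$. We may therefore differentiate to get $\frac d{dt}\mathbb E_tg=\mathbb E_t[(\bar A-t)g]$. The identity follows from (1), and it shows that $b$ is nondecreasing.

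Also, $b^2\le2q\le4b'$. If $b(t)>0$, then $(1/b)'\le-1/4$ on $[t,T)$. Hence $1/b(t)\ge(T-t)/4$. ∎

Now let $g\ne0$ be $Ke^{c\Delta}$-safe. Consider the submodel
$$\theta=t,\qquad\bar\epsilon=-t,\qquad\mu=(r,0,\dots,0).$$
The law of the auxiliary data depends only on $r$, and $\Delta=r^2$. Write $b(t,r)$ and $q(t,r)$ for the quantities in Lemma 1. Put
$$T(r)=\tfrac13Ke^{cr^2},\qquad U(r)=b(T(r),r).$$
Below, $r$ is large, and $o(1)$ tends to zero as $r\to\infty$, uniformly in the other variables.

**Step 1: The decay rate of $U$.** Lemma 1, applied on $|t|\le3T(r)$, gives $U(r)\le2/T(r)$.

It also gives $U(r)\ge\frac12\int_0^1q(t,r)\,dt$. The likelihood ratio of $r$ to $0$ is $e^{rY_1-r^2/2}$. Restricting to a bounded range of $Y_1$ on which $g$ is not almost surely zero, we get $U(r)\ge e^{-r^2/2-O(r)}$. Hence
$$s:=-\limsup_{r\to\infty}r^{-2}\log U(r)\in[c,\tfrac12].\tag{11}$$
Write $s=\sin^2\alpha$ with $\alpha\in(0,\pi/4]$. We will prove that
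$$c\le C(\alpha).\tag{12}$$

This gives Theorem 1(b). It also gives $\alpha\ge\alpha_c$ when $c<c^*$. Theorem 2(b) then follows, because Lemma 1 gives
$$\Gamma(r^2)\le\tfrac12\int_{-1}^1\mathcal G_t\,dt\le b(1,r)\le U(r).$$
The case $g=0$ of that theorem is trivial.

**Step 2: An entire function.** Define $R>r$ by $T(R)=2T(r)$, so that $r/R\to1$. For every integer $n\ge R$, Lemma 1 gives
$$\int_{T(r)}^{2T(r)}q(t,n)\,dt\le2U(n).$$
Divide by $n^2U(n)$ and sum over $n$. Some $t\in[T(r),2T(r)]$ therefore satisfies
$$q(t,n)\le 4n^2U(n)/T(r)\qquad\text{for all integers }n\ge R.\tag{13}$$

Fix this $t$, and let $h(x)=b(t,x)$. Monotonicity in $t$ and (11) give
$$h(r)\ge U(r),\qquad 0\le h(x)\le U(x)\le e^{-(s-o(1))x^2}\quad(x\ge R).\tag{14}$$

For complex $z$, the likelihood ratio $\exp\{(z-n)(Y_1-n)-(z-n)^2/2\}$ has squared $L^2$ norm $e^{|z-n|^2}$ under the parameter $n$. Thus $h$ extends to an entire function, and Cauchy–Schwarz gives
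$$|h(z)|^2\le2q(t,n)\,e^{|z-n|^2}.$$
For $z=x+iy$ with $x\ge(1-s)R$, take $n=\lceil x/(1-s)\rceil$. By (11) and (13),
$$2\log|h(x+iy)|\le y^2-\frac s{1-s}\,x^2-cR^2+o(1)\,x^2.\tag{15}$$

**Step 3: A maximum principle.** For $\xi=\tau+i\beta$, define
$$F(\xi)=R^{-2}\log|h(R\cosh\xi)|+s\operatorname{Re}\cosh^2\xi.$$
This function is subharmonic and even.

We have $\cosh\xi=\cosh\tau\cos\beta+i\sinh\tau\sin\beta$ and $\cos\alpha\ge1-s$. So (15) applies throughout the strip $0\le\beta\le\alpha$, and $F\le O(e^{2|\tau|})$ there.

On the lower edge, (14) gives $F\le o(1)\cosh2\tau$. On the upper edge, (15) gives
$$\begin{aligned}2F&\le(1-2s)\sinh^2\tau\,\sin^2\alpha+\frac{s(1-2s)}{1-s}\cosh^2\tau\,\cos^2\alpha-c+o(1)\cosh2\tau\\&=\cos2\alpha\,\sin^2\alpha\,\cosh2\tau-c+o(1)\cosh2\tau.\end{aligned}$$

The harmonic function
$$F_0(\xi)=\tfrac14\cos2\alpha\,\tan\alpha\,\cosh2\tau\,\sin2\beta-\frac{c\beta}{2\alpha}$$
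equals the main term of the bound for $F$ on each edge. To absorb the errors, use the harmonic function $\cosh2\tau\cos(2\beta-\alpha)/\cos\alpha$, which equals $\cosh2\tau$ on both edges.

The Phragmén–Lindelöf theorem (Ransford 1995, Section 2.3) states the following. A subharmonic function on a strip of width $\alpha$ is nonpositive if it is nonpositive on the edges and is at most $O(e^{\nu|\tau|})$ for some $\nu<\pi/\alpha$. Since $2<\pi/\alpha$, we obtain
$$F\le F_0+o(1)\cosh2\tau\le\frac\beta{2\alpha}\big\{C(\alpha)\cosh2\tau-c\big\}+o(1)\cosh2\tau\tag{16}$$
on the strip. The second inequality uses $\sin2\beta\le2\beta$.

**Step 4: Conclusion.** Suppose that $c>C(\alpha)$. By (16) and evenness, there are $a,\rho>0$, independent of $r$, such that
$$F(\xi)\le-a|\operatorname{Im}\xi|+o(1)\qquad\text{for }|\xi|\le2\rho.$$
The point $\xi_r=i\arccos(r/R)$ tends to zero, and $R\cosh\xi_r=r$. The sub-mean-value inequality on the circle of radius $\rho$ about $\xi_r$ gives $F(\xi_r)\le-2a\rho/\pi+o(1)$. Therefore
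$$r^{-2}\log U(r)\le r^{-2}\log h(r)\le-s-2a\rho/\pi+o(1).$$
This holds for all large $r$ and contradicts (11). So (12) holds. ∎

**Theorem 3(b).** Let $g=Xw(X,Y)\ne0$ be safe, with $w\ge0$. Steps 1 and 2 apply unchanged.

The density of $X$ under $t$, minus its density under $-t$, has the sign of its argument. Hence $h(x)e^{x^2/2}$ is the Laplace transform of a nonzero positive measure. It follows that
$$v(x)=R^{-2}\log h(Rx)+\tfrac12x^2-(\tfrac12-s)(2x-1)$$
is convex.

Suppose that $c>1/8$. Then $a:=\frac12\{c-s(1-2s)\}$ lies in $(0,\frac14]$. Inequality (15) with $y=0$ gives $v(1-s)\le-a+o(1)$. Inequality (14) gives $v(1+a)\le a^2/2+o(1)$. Since $r/R\to1$ and $s+a\le1$, convexity gives
$$v(r/R)\le-\frac{a^2}{s+a}+\frac{a^2}2+o(1)\le-\frac{a^2}2+o(1).$$
Thus $r^{-2}\log U(r)\le-s-a^2/2+o(1)$, which contradicts (11). ∎

## Appendix D. Proof of Theorem 4

By monotonicity of $f$, condition (8) is equivalent to $\sum_j2^{-j}\log f(2^j)<\infty$.

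### D.1. Necessity

Let $g\ne0$ be $f$-safe. Fix auxiliary means $m_i=\theta+\epsilon_i$ with
$$\sum_iN_{B,i}m_i=0,\qquad \sum_iN_{B,i}m_i^2=\bar\sigma^2.$$
For $j\ge1$, put $\Delta_j=2^j+1$. In model $j$, let $\theta=t$ and give every auxiliary observation variance $\bar\sigma^2/\Delta_j$. Then $\bar\epsilon=-t$ and $\Delta=\Delta_j$. Let $b_j$ and $q_j$ be as in Lemma 1, with $T=f_j:=f(\Delta_j)$.

Let $n=\sum_iN_{B,i}$ and $\rho=\Delta_{j+1}/\Delta_j=2-1/\Delta_j$. Under model $j+1$, the likelihood ratio of model $j$ has second moment
$$\{\rho(2-\rho)\}^{-n/2}\le\Delta_j^{n/2}\le2^{nj}.$$
By Cauchy–Schwarz, $b_j(t)^2\le2^{nj+1}q_{j+1}(t)$.

Put $t_j=(1-2^{-j})f_j$ and $U_j=b_j(t_j)$. Lemma 1 gives $0<U_j\le2^{j+2}$. The interval $I_j=[t_j,\,t_j+2^{-j-1}f_j]$ lies in both $[0,f_j)$ and $[0,t_{j+1}]$. On it, $b_j\ge U_j$. Hence
$$U_{j+1}\ge\tfrac12\int_{I_j}q_{j+1}(t)\,dt\ge2^{-(n+1)j-3}f_j\,U_j^2.$$

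Take logarithms and divide by $2^{j+1}$:
$$\frac{\log f_j}{2^{j+1}}\le\frac{\log U_{j+1}}{2^{j+1}}-\frac{\log U_j}{2^j}+O(j2^{-j}).$$
The sum telescopes, and $\limsup_j2^{-j}\log U_j\le0$. So $\sum_j2^{-j}\log f_j<\infty$, which implies (8). ∎

### D.2. Sufficiency

For $u\in[0,1]$, let $\Pi(u)=\Pr(\hat\Delta_{\mathrm{pi}}\le e^u)$.

**Lemma 2.** *The function $\Pi$ is nondecreasing and continuously differentiable. There are $a>0$ and $\Delta_0$, depending only on the sample sizes, such that on $[0,1]$,*
$$\Pi(u)\ge a\,e^{-\Delta/2}\quad\text{for all }\Delta,\qquad\qquad\Pi'(u)\ge a\Delta\,\Pi(u)\quad\text{for }\Delta\ge\Delta_0.$$

*Proof.* Let $W$ be $\hat\Delta_{\mathrm{pi}}$ computed with the true variances. It is noncentral $\chi^2_d$ with noncentrality $\Delta'\in[2\Delta/3,\Delta]$.

Write $(n_i-1)S_i^2/\sigma_{B,i}^2=JZ_i$. Here $J\sim\chi^2_\nu$ with $\nu=\sum_i(n_i-1)\ge2$, and $(Z_i)$ is Dirichlet. These are independent of each other and of the sample means. Then $\hat\Delta_{\mathrm{pi}}=W'/J$, where $W'$ is independent of $J$ and
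$$W\le W'\le W\max_i\frac{n_i-1}{Z_i}.$$

Let $\phi_\nu$ and $\bar\Phi_\nu$ be the density and survival function of $J$, and put $\xi=e^{-u}W'$. Then
$$\Pi(u)=\mathbb E\,\bar\Phi_\nu(\xi),\qquad\Pi'(u)=\mathbb E\,\xi\phi_\nu(\xi).$$
Differentiation is justified because $x\phi_\nu(x)$ is bounded and continuous.

Choose $\Lambda$ so that $\max_i(n_i-1)/Z_i\le\Lambda$ with probability at least $1/2$. Since $\bar\Phi_\nu(x)\ge e^{-x/2}$, formula (2) gives
$$\Pi(u)\ge\tfrac12(1+\Lambda)^{-d/2}\exp\Big\{-\frac{\Lambda}{1+\Lambda}\frac{\Delta'}2\Big\}.$$
This proves the first bound.

Next choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2>\Lambda/(1+\Lambda)$. For large $\Delta$,
$$\Pr(W\le\varepsilon^2\Delta')\le e^{-(1-\varepsilon)^2\Delta'/2}\le\Pi(u)/2.$$
Off this event, $\xi\ge\varepsilon^2\Delta'/3$. Moreover,
$$x\phi_\nu(x)=\tfrac12\int_x^\infty(y-\nu)\phi_\nu(y)\,dy\ge\tfrac12(x-\nu)\bar\Phi_\nu(x).$$
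Hence $\Pi'(u)\ge\frac14(\varepsilon^2\Delta'/3-\nu)\,\Pi(u)$ for large $\Delta$. This proves the second bound. ∎

**Choice of the gate.** Put $x_j=2\{f(2^j)+(1+\bar\sigma)2^j\}$. By (8), $\sum_j2^{-j}\log x_j<\infty$. Choose a large $j_0$ with
$$2^{j_0}\ge\Delta_0,\qquad \frac4a\sum_{j>j_0}2^{-j}\log x_j\le1.$$
Let $L=2x_{j_0}$. Define a continuous function $u$ by $u=0$ on $[0,x_{j_0}]$ and
$$xu'(x)=\frac4{a2^j}\qquad\text{on }(x_{j-1},x_j),\quad j>j_0.$$
Then $u$ takes values in $[0,1]$.

**The gain.** The pilot statistic is independent of $(\bar A,D)$. Stein's identity applied to (7) gives $\mathcal G=\mathbb E\,\mathcal R(D)$, where
$$\mathcal R(x)=\frac{\Pi}{L^2+x^2}\left[\frac{2L^2-3x^2}{L^2+x^2}+2|x|\,u'(|x|)\,\frac{\Pi'}{\Pi}\right].$$
Here $\Pi$ and $\Pi'$ are evaluated at $u(|x|)$. The first term in the bracket is at least $-3$ everywhere, and at least $1$ for $|x|\le x_{j_0}$. The second term is nonnegative.

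Given $\Delta$, let $j\ge j_0$ be the least index with $\Delta\le2^j$. If $j>j_0$, then $\Delta>2^{j-1}\ge\Delta_0$. By Lemma 2, the second term is then at least $4$ for almost every $x$ with $x_{j_0}<|x|\le x_j$.

In both cases, the bracket is at least $1$ almost everywhere on $|x|\le x_j$. Since $\Delta\le x_j$ and $L\le2x_j$, we obtain, almost everywhere,
$$\mathcal R(x)\ge\frac{a\,e^{-x_j}}{5x_j^2}\quad\text{for }|x|\le x_j,\qquad\qquad\mathcal R(x)\ge-3\quad\text{for all }x.$$

Suppose that $|\bar\epsilon|\le f(\Delta)$. Then
$$|\mathbb ED|\le\max_i|\epsilon_i|\le|\bar\epsilon|+\bar\sigma\sqrt\Delta\le x_j/2,\qquad \operatorname{Var}D\le1+\bar\sigma^2.$$
Thus $\Pr(|D|>x_j)\le2\exp\{-x_j^2/(8+8\bar\sigma^2)\}$. For large $j_0$, it follows that
$$\mathcal G\ge\frac{a\,e^{-x_j}}{10x_j^2}-6\exp\Big\{-\frac{x_j^2}{8+8\bar\sigma^2}\Big\}>0$$
for every $j\ge j_0$. The choice of $j_0$ depends only on $f$, $\bar\sigma$, and the sample sizes. The estimator is therefore strictly $f$-safe. ∎
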